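# The Least Sensitive Matrix Square Root, with Applications to Gaussian Sampling and Whitening

Claude

*Autonomous unpublished manuscript*

## Abstract

Any matrix $R$ with $RR^\top=K$ can be used to sample from $\mathcal N(0,K)$. Preconditioned msMINRES-CIQ exploits this freedom and computes $K^{1/2}$ only up to a rotation. The rotation is invisible for a single $K$, but it determines how far a sample moves when $K$ changes and the seed is kept. We ask which choice moves least, allowing all samplers, including nonlinear ones with unlimited randomness. The answer is the root that preconditioning produces. Let $N$ be the dimension and $\kappa$ the preconditioned condition number. For every spectrum, this root minimizes average sensitivity up to a factor $1-O(N^{-2/11})$, and it is the unique exact minimizer if $\kappa\le N/4$. It is exactly minimax if $\sqrt\kappa+1/\sqrt\kappa\le N$. Finally, for covariances within a factor $e^{\varepsilon}$ of each other, the best agreement that a sampler can guarantee in every direction is $\cos\big(\frac\varepsilon\pi\log\min\{N,\log\kappa\}\big)+o(1)$, until the cosine reaches zero. In particular, no factorization has a dimension-free relative perturbation bound in the spectral norm.

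## 1 Introduction

A Gaussian model is seldom used with just one covariance matrix. Kernel hyperparameters change at each training step, while whitened variational parameters or fixed base samples are carried from one step to the next. The object in use is then a whole map $K\mapsto R(K)$. A good map should move samples little when $K$ moves little.

Pleiss et al. [14] work with three such maps: the Cholesky factor, the principal root $K^{1/2}$, and, for a preconditioner $P\succ0$,
$$
R_P(K)=KP^{-1/2}\big(P^{-1/2}KP^{-1/2}\big)^{-1/2}=P^{1/2}\big(P^{-1/2}KP^{-1/2}\big)^{1/2}.\tag{1}
$$
They introduce the third so that one preconditioner serves all the shifted systems in their algorithm, msMINRES-CIQ. The three maps differ by rotations that depend on $K$. They also report that Cholesky and CIQ whitening give slightly different training dynamics, and attribute this to the rotation.

In this paper we ask which rotation is best. We make the following contributions:

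- We show that $R_P$ minimizes average sensitivity spectrum by spectrum. This holds asymptotically for all spectra, and exactly for $\kappa\le N/4$ (Theorem 1).
- We show that its worst-case sensitivity is optimal for $\kappa$ up to about $N^2$, and within a factor $1-1/N$ of optimal for every $\kappa$ (Theorem 2).
- We determine how well any sampler can keep all linear functionals of the sample stable (Theorem 3). The bound covers inexact and discontinuous samplers, and $R_P$ attains it asymptotically.

## 2 Background

Throughout, $N\ge2$, logarithms are natural, and $C$ and $O(\cdot)$ refer to absolute constants.

**Samplers.** A *sampler* is a jointly measurable function $x(K,b)\in\mathbb R^N$ of a positive definite matrix $K$ and a random seed $b$, whose law does not depend on $K$. We write $x(K)$ for the resulting random vector. The sampler is *$\Delta$-approximate* if
$$
\Delta^{-1}K\preceq\mathbb E\,x(K)x(K)^\top\preceq\Delta K,
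$$
and *exact* if $\Delta=1$. It is *smooth* if $K\mapsto x(K)$ is continuously differentiable in mean square. Gaussianity is not required. Any *factor* $R(K)$ with $RR^\top=K$, square or rectangular, gives the exact sampler $R(K)b$ with $b\sim\mathcal N(0,I)$.

**Sensitivity.** We measure changes of both the matrix and the sample relative to $K$. For a symmetric matrix $E$, put
$$
x'(K;E)=\frac{d}{dt}\Big|_{t=0}x\big(K+tK^{1/2}EK^{1/2}\big),\qquad S_x(K,E)=\mathbb E\,\big\|K^{-1/2}x'(K;E)\big\|^2 .
$$
Up to a constant, $\|E\|_F$ is the Fisher norm of the perturbation. The *total sensitivity* $T_x(K)$ is the sum of $S_x(K,E)$ over a Frobenius-orthonormal basis of symmetric matrices. It does not depend on the basis.

**Property 1.** *Every smooth exact sampler has $S_x(K,E)\ge\|E\|_F^2/4$. For $R(K)=K^{1/2}$, in an eigenbasis of $K$,*
$$
\big(K^{-1/2}R'(K;E)\big)_{ij}=\frac{\sqrt{\lambda_j}}{\sqrt{\lambda_i}+\sqrt{\lambda_j}}\,E_{ij}.\tag{2}
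$$

*Proof.* Let $G=K^{-1/2}\,\mathbb E[x'x^\top]K^{-1/2}$. Differentiating $\mathbb E\,xx^\top=K$ gives $G+G^\top=E$. The coordinates of $K^{-1/2}x$ are orthonormal, so Bessel's inequality gives $S_x\ge\|G\|_F^2\ge\|E\|_F^2/4$. Equation (2) follows from $RR'+R'R=K^{1/2}EK^{1/2}$. ∎

**Preconditioners.** Let $\mathcal K(P,\kappa)$ be the set of $K\succ0$ for which $P^{-1/2}KP^{-1/2}$ has condition number less than $\kappa$. All our criteria are invariant under the change of variables $x\mapsto P^{-1/2}x$, $K\mapsto P^{-1/2}KP^{-1/2}$, which conjugates $E$ by an orthogonal matrix. This change turns $R_P$ into the principal root, so all proofs take $P=I$.

## 3 Optimality of the Preconditioned Square Root

The bound in Property 1 can be attained at any one matrix, by taking $P=K$. The problem is to find the best compromise over a family of matrices.

### 3.1 Average Sensitivity at a Given Spectrum

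Fix $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_N)\succ0$, and let $K_U=P^{1/2}U\Lambda U^\top P^{1/2}$ for a Haar-distributed orthogonal matrix $U$. By (2), the total sensitivity of $R_P$ at every $K_U$ is
$$
T_*(\Lambda)=\frac N4+\sum_{i<j}\frac{\lambda_i+\lambda_j}{2(\sqrt{\lambda_i}+\sqrt{\lambda_j})^2}.
$$

**Theorem 1.** *Let $\Lambda$ have condition number $\kappa$, and let $x$ be a smooth exact sampler defined on a neighborhood of the matrices $K_U$.*

1. *For every $\Lambda$, we have $\mathbb E_U\,T_x(K_U)\ge(1-CN^{-2/11})\,T_*(\Lambda)$.*
2. *If $N>4(\sqrt\kappa-1)^2$, then $\mathbb E_U\,T_x(K_U)\ge T_*(\Lambda)$. Equality forces $x(K_U)=R_P(K_U)z$ for a random vector $z$ that does not depend on $U$.*

Integrating over $\Lambda$ gives the corresponding inequalities for rotation-invariant distributions of the preconditioned matrix. The proof (Appendix A) rests on the fact that rotations in different planes do not commute. A sampler can reduce its sensitivity in one eigenplane, but integration by parts shows that it pays for this in the others.

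Exact optimality does require a bound on $\kappa$.

**Proposition 1.** *Let $\Lambda=\operatorname{diag}(\kappa,1,\dots,1)$ with $\kappa>1$ and $\sqrt\kappa+1/\sqrt\kappa>2N$. Then some smooth exact Gaussian sampler has $\mathbb E_U\,T_x(K_U)<T_*(\Lambda)$.*

### 3.2 Worst-Case Sensitivity

**Theorem 2.** *Let $1<\kappa<\infty$. For a smooth exact sampler on $\mathcal K(P,\kappa)$, let $S^{\max}_x$ be the supremum of $S_x(K,E)$ over $K\in\mathcal K(P,\kappa)$ and $\|E\|_F=1$. For $R_P$ this equals*
$$
S_*(\kappa)=\frac{\kappa+1}{2(\sqrt\kappa+1)^2}.
$$
*Every such sampler has $S_x^{\max}\ge(1-1/N)S_*(\kappa)$. If $\sqrt\kappa+1/\sqrt\kappa\le N$, then $S^{\max}_x\ge S_*(\kappa)$.*

### 3.3 A Cosine Law for Linear Functionals

The quantity $S_x$ sums over all directions in sample space. We now consider the worst direction, and finite perturbations. Define the *agreement* of a sampler by
$$
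\rho_x(\varepsilon)=\inf\frac{2\,\mathbb E\big[\alpha^\top x(K)\;\alpha^\top x(K')\big]}{\mathbb E(\alpha^\top x(K))^2+\mathbb E(\alpha^\top x(K'))^2}.
$$
The infimum is over $\alpha\ne0$ and $K,K'\in\mathcal K(P,\kappa)$ with $e^{-\varepsilon}K\preceq K'\preceq e^{\varepsilon}K$. The ratio is $1$ for identical samples and $0$ for independent centered samples.

**Theorem 3.** *Let $M=\min\{N,\log\kappa\}\ge16$, where $\kappa=\infty$ is allowed, and let $0<\varepsilon\le\pi^2/(2\log M)$. Every $\Delta$-approximate sampler on $\mathcal K(P,\kappa)$ satisfies*
$$
\rho_x(\varepsilon)\le\cos\Big(\frac{\varepsilon\log M}{\pi}\Big)+C\,\frac{\log(\Delta\log M)}{\log M}.
$$
*The sampler $R_P(K)b$ satisfies $\rho_x(\varepsilon)\ge\cos(\varepsilon\log M/\pi)-C/\log M$.*

For a smooth factor on $\mathcal K(P,\kappa)$, let $C_R$ be the smallest constant such that $\|K^{-1/2}R'(K;E)\|_2\le C_R\|E\|_2$ for all $K$ and $E$.

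**Corollary 1.** *For $M\ge16$, every smooth factor has $C_R\ge\frac1\pi\log M-C\log\log M$, while $C_{R_P}\le\frac1\pi\log M+C$.*

See Appendix B for proofs.

### 3.4 Related Work

The closest results concern particular factors. Mathias [12] proves a relative perturbation bound for the principal root with a constant of order $\log N$. Logarithmic bounds for Cholesky appear in [4, 5], and are governed by the norm of triangular truncation [3]. Corollary 1 shows that every factor incurs the logarithm. Later work on preconditioning [7] notes that (1) gives the principal root only up to rotation, and uses polynomial preconditioners to avoid this.

Optimality results are known for one covariance or one pair. Symmetric whitening keeps a vector closest to its whitened version [9], and the best coupling of two Gaussians is classical [13]. Jankowiak and Obermeyer [8] replace the Cholesky derivative by an optimal-transport velocity field. That field is chosen separately at each $K$ and need not be the derivative of a single sampler. Li and Anantharam [10] study simultaneous couplings of general families of distributions under Wasserstein costs. To our knowledge, the least sensitive sampler for a family of covariances had not been identified.

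Several of our tools are borrowed. Lemma 2 is a Bochner-type identity, and Lin [11] used a related identity to show that $x/|x|$ minimizes energy. Appendix B averages over Følner sets [6], in the spirit of the averaging of Hilbert-valued maps in [1]. Its test matrix comes from the known discontinuity of spectral factorization [2].

## 4 Comparison with Cholesky

For the Cholesky factor $L$, the matrix $L^{-1}L'$ is the lower triangle of an orthogonal conjugate of $E$, with the diagonal halved. This gives the following comparison.

| | Best at a single $K$ | Cholesky | $R_P$ |
|---|---|---|---|
| Total sensitivity | $N(N+1)/8$ | $N^2/4$ | $T_*(\Lambda)$ |
| Worst unit $E$ | $1/4$ | $1/2$ | $S_*(\kappa)$ |
| Spectral constant | $1/2$ | $\Theta(\log N)$ | $(1+o(1))\frac1\pi\log M$ |

The first two Cholesky entries are the limits of the $R_P$ entries as the eigenvalues separate. In this sense Cholesky behaves as though every matrix were infinitely ill-conditioned. For $N=50{,}000$, Theorem 1 is exact up to $\kappa=12{,}500$, and Theorem 2 beyond $\kappa=10^9$.

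## 5 Applications

### 5.1 Whitened Variational Gaussian Processes

A whitened model stores $u'$ and represents the inducing values as $u=R(K)u'$. A hyperparameter step with $u'$ fixed changes $u$ at the rate $R'(K;E)u'$. The kernel interpolant of this change has RKHS norm $\|K^{-1/2}R'(K;E)u'\|$. Theorems 1 and 2 minimize its mean square under the prior on $u'$, and Corollary 1 treats the worst $u'$.

The results also apply to whitening matrices themselves. A square $W$ satisfies $WKW^\top=I$ exactly when $W^\top$ is a factor of $K^{-1}$, and inversion preserves the size of relative perturbations. The preconditioned inverse root of [14] is $R_{P^{-1}}(K^{-1})$.

### 5.2 Common Random Numbers

Sharing a seed between two centered samples multiplies the variance of $\alpha^\top x(K)-\alpha^\top x(K')$ by $1-\rho_x(\varepsilon)$ in the worst case, relative to independent seeds. Take $\kappa=\infty$ in Theorem 3. For every sampler with $\Delta=N^{o(1)}$, there are two covariances within a factor $1+O(1/\log N)$, and a direction, for which sharing the seed gives asymptotically no benefit. This includes truncated Krylov samplers of that accuracy, even if their preconditioner is rebuilt for each $K$.

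## 6 Discussion

The rotation introduced by preconditioning is the one that best stabilizes samples around $P$.

**Scope.** Optimality refers to a preconditioner held fixed while $K$ varies. If the seed is discarded after each gradient step, one may recenter at every step and attain Property 1. Theorem 3 is asymptotic, and $\log\log\kappa$ is small in floating-point practice. We have not measured the effect on training.

**Open questions.** Exact optimality for all spectra holds when $\kappa\le N/4$ and fails when $\kappa\ge4N^2$. We do not know the threshold between these values, or the best exponent in part 1 of Theorem 1.

## A Proofs of Theorems 1 and 2

Let $K=U\Lambda U^\top$, where $U$ has columns $u_k$. Inner products and norms in this appendix average over both $U$ and the seed. Put
$$
z(U)=K^{-1/2}x(K),\qquad y_k=u_k^\top z .
$$
The $y_k$ are orthonormal. The principal root corresponds to constant $z$.

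For $i\ne j$, let $\Omega_{ij}=e_ie_j^\top-e_je_i^\top$ and $\partial_{ij}f(U)=\frac d{dt}\big|_{t=0}f(Ue^{t\Omega_{ij}})$. Each $\partial_{ij}$ is skew-symmetric, by invariance of Haar measure. Define
$$
Z_{ijk}=u_k^\top\partial_{ij}z,\qquad D_{ij}=\|\partial_{ij}z\|^2=\sum_k\|Z_{ijk}\|^2,\qquad J_{ij}=\langle Z_{ijj},y_i\rangle .
$$
Then $Z_{ijk}=-Z_{jik}$ and $|J_{ij}|\le\sqrt{D_{ij}}$. The product rule gives
$$
\partial_{ij}y_k=Z_{ijk}+\delta_{jk}y_i-\delta_{ik}y_j.\tag{3}
$$
Substituting (3) into $\langle\partial_{ij}y_j,y_i\rangle+\langle y_j,\partial_{ij}y_i\rangle=0$ shows that $J_{ij}=J_{ji}=-\langle Z_{iji},y_j\rangle$.

Finally, set
$$
a_i=\sqrt{\lambda_i},\qquad c_{ij}=\frac{a_i}{a_j}+\frac{a_j}{a_i},\qquad w_{ij}=\frac1{c_{ij}+2},\qquad\widehat D_{ij}=\frac{D_{ij}}{c_{ij}^2-4}.
$$
If $\lambda_i=\lambda_j$, the rotation does not change $K$. Then $D_{ij}=J_{ij}=0$, and we set $\widehat D_{ij}=0$. Write
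$$
\mathcal D=\sum_{i\ne j}\widehat D_{ij},\qquad\mathcal J=\sum_{i\ne j}w_{ij}J_{ij}.
$$

**Lemma 1.** *If $\lambda_i\ne\lambda_j$ and $E_{ij}=(u_iu_j^\top+u_ju_i^\top)/\sqrt2$, then*
$$
\mathbb E_U\,S_x(K,E_{ij})=\frac{c_{ij}(c_{ij}-2)+D_{ij}-2(c_{ij}-2)J_{ij}}{2(c_{ij}^2-4)}.\tag{4}
$$
*Consequently, $\mathbb E_U\,T_x(K)\ge T_*(\Lambda)+(\mathcal D-2\mathcal J)/4$.*

*Proof.* We have $K^{-1/2}(\partial_{ij}K)K^{-1/2}=\sqrt2\,(a_j/a_i-a_i/a_j)E_{ij}$. The square of this scalar is the denominator of (4). Differentiating $x=K^{1/2}z$ gives
$$
K^{-1/2}\partial_{ij}x=\partial_{ij}z+\Big(\frac{a_j}{a_i}-1\Big)y_ju_i-\Big(\frac{a_i}{a_j}-1\Big)y_iu_j .
$$
Its squared norm is the numerator of (4).

The first term of (4) equals $(\lambda_i+\lambda_j)/(2(a_i+a_j)^2)$. Complete these $E_{ij}$ to a basis using the matrices $u_iu_i^\top$ and the pairs with $\lambda_i=\lambda_j$. Each added element contributes $1/4$ to $T_*$, and at least $1/4$ to $T_x$ by Property 1. ∎

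**Lemma 2.** *For distinct $i,j,k$,*
$$
\langle Z_{ijj}+y_i,\;Z_{ikk}+y_i\rangle=\langle Z_{ijk},Z_{ikj}\rangle+1+J_{jk}.\tag{5}
$$
*Equivalently,*
$$
J_{ij}+J_{ik}-J_{jk}=\langle Z_{ijk},Z_{ikj}\rangle-\langle Z_{ijj},Z_{ikk}\rangle.\tag{6}
$$

*Proof.* Since $[\Omega_{ij},\Omega_{ik}]=-\Omega_{jk}$, we have $[\partial_{ij},\partial_{ik}]=-\partial_{jk}$. For twice continuously differentiable $f$ and $g$, integration by parts gives
$$
\langle\partial_{ij}f,\partial_{ik}g\rangle-\langle\partial_{ik}f,\partial_{ij}g\rangle=\langle f,\partial_{jk}g\rangle .
$$
Only first derivatives appear, so this extends to $C^1$ functions by convolution on the group. Take $f=y_j$ and $g=y_k$, and apply (3). ∎

**Lemma 3.** *For any $\beta_1,\dots,\beta_N\ge0$ with sum $B>0$,*
$$
\sum_{i\ne j}\beta_i\beta_jJ_{ij}\le\frac{\beta_{\max}}{B}\sum_{i\ne j}\beta_i\beta_jD_{ij}.
$$

*Proof.* Multiply (6) by $\beta_i\beta_j\beta_k$ and sum over ordered distinct triples. The left side becomes $\sum_{i\ne j}\beta_i\beta_j(B-\beta_i-\beta_j)J_{ij}$.

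For the first term on the right, fix an unordered triple and put $p=Z_{ijk}$, $q=Z_{jki}$, $r=Z_{kij}$. Its six orderings contribute
$$
-2\big(\langle p,q\rangle+\langle q,r\rangle+\langle r,p\rangle\big)\le\|p\|^2+\|q\|^2+\|r\|^2 .
$$
This is half the sum of $\|Z_{ijk}\|^2$ over those orderings. For the second term, fix $i$ and expand $\|\sum_{j\ne i}\beta_jZ_{ijj}\|^2\ge0$ to get
$$
-\sum_{j\ne k}\beta_j\beta_k\langle Z_{ijj},Z_{ikk}\rangle\le\sum_j\beta_j^2\|Z_{ijj}\|^2,
$$
where $j$ and $k$ differ from $i$. Together with $Z_{iji}=-Z_{jii}$, these bounds give
$$
\sum_{i\ne j}\beta_i\beta_j(B-\beta_i-\beta_j)J_{ij}\le\frac12\sum_{i\ne j}\sum_{k=1}^N\beta_i\beta_j\beta_k\|Z_{ijk}\|^2\le\frac{\beta_{\max}}2\sum_{i\ne j}\beta_i\beta_jD_{ij}.\tag{7}
$$

Next, $-2J_{ij}=\langle\partial_{ij}z,\,U\Omega_{ij}U^\top z\rangle$. Along a circle $t\mapsto Ue^{t\Omega_{ij}}$, the matrix $U\Omega_{ij}U^\top$ is constant and $z$ has period $\pi$. We may therefore subtract from $z$ its mean $\bar z$ on each circle. Wirtinger's inequality gives $\|z-\bar z\|\le\|\partial_{ij}z\|/2$, so $J_{ij}\le D_{ij}/4$. Hence
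$$
\sum_{i\ne j}\beta_i\beta_j(\beta_i+\beta_j)J_{ij}\le\frac{\beta_{\max}}2\sum_{i\ne j}\beta_i\beta_jD_{ij}.
$$
Adding this to (7) proves the lemma. ∎

To apply Lemma 3 to $\mathcal J$, we write $w_{ij}$ as a mixture of nonnegative rank-one weights.

**Lemma 4.** *Let $\beta_i(t)=\lambda_i\sqrt t\,(t+\lambda_i)^{-3/2}$ and $d\nu=dt/(2t)$ on $(0,\infty)$. Then $\beta_i(t)\le\min\{\sqrt{t/\lambda_i},\,\lambda_i/t\}\le1$, and*
$$
\int\beta_i\,d\nu=1,\qquad\int\beta_i\beta_j\,d\nu=w_{ij},\qquad\int t\,\beta_i\beta_j\,d\nu=a_ia_jw_{ij}.
$$

*Proof.* The pointwise bound is immediate, and the first integral is a beta integral. The second follows from
$$
\int_0^\infty\frac{dt}{(t^2+pt+q)^{3/2}}=\frac2{\sqrt q\,(p+2\sqrt q)}
$$
with $p=\lambda_i+\lambda_j$ and $q=\lambda_i\lambda_j$. The substitution $t\mapsto q/t$ gives the third. ∎

**Proof of Theorem 1, part 2.** Rescale so that $1\le\lambda_i\le\kappa$. We have
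$$
\frac{\beta_k}{\beta_l}=\frac{\lambda_k}{\lambda_l}\Big(\frac{t+\lambda_l}{t+\lambda_k}\Big)^{3/2}.
$$
This is at most $\sqrt\kappa$ if $\lambda_k\le\lambda_l$, and at most $(t+\lambda_l)/\lambda_l\le1+t$ otherwise. Thus $\beta_{\max}/B\le(\sqrt\kappa+t)/N$. Integrating Lemma 3 against $\nu$ gives
$$
\mathcal J\le\frac1N\sum_{i\ne j}(\sqrt\kappa+a_ia_j)\,w_{ij}D_{ij}=\frac1N\sum_{i\ne j}(\sqrt\kappa+a_ia_j)(c_{ij}-2)\widehat D_{ij}.
$$
Both $\sqrt\kappa\,(c_{ij}-2)$ and $a_ia_j(c_{ij}-2)=(a_i-a_j)^2$ are at most $(\sqrt\kappa-1)^2$. By Lemma 1,
$$
\mathbb E_U\,T_x(K)-T_*(\Lambda)\ge\frac{\mathcal D}4\Big(1-\frac{4(\sqrt\kappa-1)^2}N\Big)\ge0 .
$$
Equality forces every $D_{ij}$ to vanish. Then $z$ is constant on $SO(N)$, and every $K_U$ arises from some $U\in SO(N)$. ∎

**Proof of Theorem 1, part 1.** Order the eigenvalues increasingly and fix $0<\delta<1$. Let $\tilde\beta_i=\beta_i\mathbf 1\{\beta_i\ge\delta\}$, and split
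$$
w_{ij}=\int\tilde\beta_i\tilde\beta_j\,d\nu+\gamma_{ij}.
$$
Lemma 4 gives $0\le\gamma_{ij}\le\min\{w_{ij},2\delta\}$. Write $\mathcal J=\mathcal J_1+\mathcal J_2$ accordingly.

*The truncated weights.* Put $n=4\delta^{-3/2}$ and $\tilde B(t)=\sum_i\tilde\beta_i(t)$. For each $t$,
$$
\sum_{i\ne j}\tilde\beta_i\tilde\beta_jJ_{ij}\le\frac1n\sum_{i\ne j}\tilde\beta_i\tilde\beta_jD_{ij}+\frac{n^2\tilde B}4 .
$$
If $\tilde B\ge n$, this follows from Lemma 3. Otherwise it follows from $J_{ij}\le\sqrt{D_{ij}}\le D_{ij}/n+n/4$.

If $\tilde\beta_i\tilde\beta_j\ne0$ for some $t$, then $t/\lambda_i$ and $t/\lambda_j$ lie in $[\delta^2,1/\delta]$. For such pairs $c_{ij}-2\le\delta^{-3/2}$, so $w_{ij}D_{ij}\le\delta^{-3/2}\widehat D_{ij}$. Integrating, and using $\int\tilde B\,d\nu\le N$, we obtain
$$
\mathcal J_1\le\mathcal D/4+4\delta^{-3}N .
$$

*The remainder.* Let $V_i=\sum_{j>i}\gamma_{ij}(Z_{ijj}+y_i)$. Then $\sum_{j>i}\gamma_{ij}J_{ij}\le\langle V_i,y_i\rangle\le\|V_i\|$. Expand $\|V_i\|^2$ using (5), and bound each $\gamma_{ij}\gamma_{ik}\langle Z_{ijk},Z_{ikj}\rangle$ by the arithmetic–geometric mean inequality. This gives
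$$
\|V_i\|^2\le2\sum_{j>i}\gamma_{ij}^2D_{ij}+8\delta^2N^2+\sum_{\substack{j,k>i\\j\ne k}}\gamma_{ij}\gamma_{ik}\sqrt{D_{jk}} .
$$
For $i<j<k$ we have $\gamma_{ij}\gamma_{ik}\le2\delta w_{ik}\le2\delta w_{jk}$. Every pair also satisfies $w_{jk}^2D_{jk}\le\widehat D_{jk}$. By Cauchy–Schwarz,
$$
\sum_i\|V_i\|^2\le2\mathcal D+8\delta^2N^3+2\delta N^2\sqrt{\mathcal D}.
$$
Applying Cauchy–Schwarz again, and then Young's inequality,
$$
\mathcal J_2\le2\sum_i\|V_i\|\le C\big(\sqrt{N\mathcal D}+\delta N^2+\delta^{1/2}N^{3/2}\mathcal D^{1/4}\big)\le\mathcal D/4+O(N+\delta^{2/3}N^2).
$$

With $\delta=N^{-3/11}$ we get $\mathcal J\le\mathcal D/2+O(N^{20/11})$. The claim follows from Lemma 1 and $T_*\ge N^2/8$. ∎

**Proof of Theorem 2.** The value for $R_P$ follows from (2). For the lower bound, take $\Lambda=\operatorname{diag}(\kappa',1,\dots,1)$ with $1<\kappa'<\kappa$. Put $c=\sqrt{\kappa'}+1/\sqrt{\kappa'}$ and $d=N-1$. Let $\bar J$ and $\bar D$ be the averages of $J_{1j}$ and $D_{1j}$ over $j\ge2$.

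Sum (6) with $i=1$ over distinct $j,k\ge2$. Since $J_{jk}=0$,
$$
\begin{aligned}
2d(d-1)\bar J&=\sum_{j,k\ge2}\langle Z_{1jk},Z_{1kj}\rangle-\Big\|\sum_{j\ge2}Z_{1jj}\Big\|^2\\
&\le d\bar D-\sum_{j\ge2}\|Z_{1j1}\|^2-d^2\bar J^2\\
&\le d\bar D-d\bar J^2-d^2\bar J^2 .
\end{aligned}\tag{8}
$$
Here we used $\langle\sum_jZ_{1jj},y_1\rangle=d\bar J$ and $\langle Z_{1j1},y_j\rangle=-J_{1j}$. Therefore
$$
\bar D-2(c-2)\bar J\ge N\bar J^2-2(c-N)\bar J.\tag{9}
$$
If $\bar J\le0$, the left side is nonnegative. If $\bar J>0$, the right side is at least $-(c-N)_+^2/N$. Averaging (4) over $j$ now gives
$$
S_x^{\max}\ge S_*(\kappa')\Big(1-\frac{(c-N)_+^2}{Nc(c-2)}\Big).
$$
The fraction vanishes when $c\le N$, and it is always at most $1/N$. Let $\kappa'\uparrow\kappa$. ∎

**Proof of Proposition 1.** Let $s$ be a centered Gaussian random spherical harmonic of degree three on $S^{N-1}$, with unit variance and rotation-invariant law. Its Laplacian is $-\mu s$, where $\mu=3(N+1)$. Put $d=N-1$ and $\phi=\sqrt{\mu/d}\in(1,3]$.

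By invariance, $\mathbb E[s\nabla s]=0$ and $\mathbb E[\nabla s\,\nabla s^\top]=\phi^2(I-vv^\top)$ at each unit vector $v$. Thus
$$
z(v)=s(v)\,v+\nabla s(v)/\phi
$$
is standard Gaussian, and it is even in $v$. Define $x(K)=K^{1/2}z(v)$, where $v$ is a top eigenvector of $K$. This sampler is smooth near the matrices $K_U$. Among the basis directions of Lemma 1, only the $E_{1j}$ change $v$. In all the others $x$ has the sensitivity of the principal root.

For $j,k\ge2$, differentiation gives
$$
Z_{1j1}=(1-\phi)y_j,\qquad Z_{1jk}=-\delta_{jk}s-\operatorname{Hess}s(u_j,u_k)/\phi .
$$
So $J_{1j}=\phi-1$, the array $Z_{1jk}$ is symmetric in $j,k$, and $\sum_jZ_{1jj}=d(\phi-1)y_1$. Hence (8) and (9) are equalities, with $c=\sqrt\kappa+1/\sqrt\kappa$. Since $0<\bar J\le2$ and $c>2N$, the right side of (9) is negative. Equation (4) gives the claim. ∎

## B Proof of Theorem 3

Notation in this appendix is independent of Appendix A.

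### B.1 The Principal Root

**Lemma 5.** *On $\mathcal K(I,\kappa)$, the factor $R(K)=K^{1/2}$ has $C_R\le\frac1\pi\log M+C$.*

*Proof.* Put $s_i=\frac14\log\lambda_i$. Equation (2) multiplies $E$ entrywise by $\frac12+\frac12\tanh(s_j-s_i)$. We bound the norm of this Schur multiplier for the spectral norm.

The integers $k_i=\lfloor s_i\rfloor$ take $r\le M$ distinct values. Let $p_i\in\{1,\dots,r\}$ be the rank of $k_i$ among them. The odd function
$$
G(\theta)=2\sum_{k=1}^{r-1}\sin k\theta+\sin r\theta=(1-\cos r\theta)\cot(\theta/2)
$$
is nonnegative on $(0,\pi)$, and
$$
\operatorname{sgn}(k_j-k_i)=\frac1{2\pi\mathrm i}\int_{-\pi}^{\pi}G(\theta)e^{\mathrm i(p_j-p_i)\theta}\,d\theta .
$$
So the sign multiplier has norm at most $\frac1\pi\int_0^\pi G=\frac2\pi\log r+O(1)$.

Split $\tanh(s_j-s_i)-\operatorname{sgn}(k_j-k_i)$ according to the value $k=k_j-k_i$. Each indicator $\mathbf 1\{k_j-k_i=k\}$ has multiplier norm at most one. So does $\operatorname{sech}(s_j-s_i)$, which is positive semidefinite with unit diagonal.

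For $k>0$ the difference equals $-e^{s_i-s_j}\operatorname{sech}(s_j-s_i)$. Writing $e^{s_i-s_j}=e^{-k}e^{s_i-k_i}e^{k_j-s_j}$ bounds this piece by $e^{1-k}$. Negative $k$ is symmetric. For $k=0$, the identity $\tanh=\sinh\cdot\operatorname{sech}$ gives the bound $e$. These bounds sum to $O(1)$. ∎

**Lemma 6.** *The sampler given by a smooth factor $R$ has $\rho_x(\varepsilon)\ge\cos\big(\min\{\pi,\,C_R(e^\varepsilon-1)\}\big)-\varepsilon^2/8$.*

*Proof.* The segment $K_t$ from $K$ to $K'$ stays in the convex set $\mathcal K(I,\kappa)$, and $\|K_t^{-1/2}\dot K_tK_t^{-1/2}\|_2\le e^\varepsilon-1$. Hence $v_t=R(K_t)^\top\alpha$ satisfies $\|\dot v_t\|\le C_R(e^\varepsilon-1)\|v_t\|$. The angle between $v_0$ and $v_1$ is therefore at most $C_R(e^\varepsilon-1)$. The ratio defining $\rho_x$ is the cosine of this angle times
$$
\frac{2\|v_0\|\|v_1\|}{\|v_0\|^2+\|v_1\|^2}\in[\operatorname{sech}(\varepsilon/2),\,1].
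$$
Finally, $\operatorname{sech}(\varepsilon/2)\ge1-\varepsilon^2/8$. ∎

### B.2 Arbitrary Samplers

We first construct a nearly orthogonal triangular matrix that turns one vector through a large angle. We then show, by averaging, that no sampler can undo this turn.

**Lemma 7.** *Let $0<\varepsilon\le1$, $s\ge1$, $\theta=\frac\varepsilon\pi\log(2s-1)$, and $\xi=(\mathrm i^a)_{a=1}^r$. There is a real unit lower triangular $r\times r$ matrix $L$ with*
$$
\|L^{\pm1}\|_2\le e^{\varepsilon/2},\qquad\|L^\top\xi-e^{\mathrm i\theta}\xi\|^2\le Cs .
$$

*Proof.* Let $h(z)=\frac2\pi\arctan((1-1/s)z)$ and $f=e^{\varepsilon h}=\sum_kf_kz^k$. On the closed unit disc, $|\operatorname{Re}h|\le1/2$ and $|h'|\le s$. Also $f(0)=1$ and $f(\mathrm i)=e^{\mathrm i\theta}$.

Take $L=f(X)$, where $X$ is the lower shift matrix. The matrix $h(X)+h(X)^\top$ is Toeplitz with symbol $2\operatorname{Re}h$, so its norm is at most one. This gives the bound on $L^{\pm1}=e^{\pm\varepsilon h(X)}$.

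Entry $a$ of $L^\top\xi-e^{\mathrm i\theta}\xi$ has modulus $|\sum_{k>r-a}f_k\mathrm i^k|$. This is the modulus of Taylor coefficient $r-a$ of $(f(z)-f(\mathrm i))/(z-\mathrm i)$. On the unit circle that quotient is at most $C\min\{s,|z-\mathrm i|^{-1}\}$ in modulus. Parseval's identity finishes the proof. ∎

**Parameters.** Put $\ell=\log M$ and $q=\Delta^2\ell$. We may assume $\log q\le\ell/100$, since otherwise the claimed upper bound is trivial for large $C$. In particular $\varepsilon\le1$. Set
$$
n=\lceil q^2\ell^2\rceil,\qquad r=\lfloor M/n\rfloor,\qquad s=r/q^2,\qquad H=M^3 .
$$
Then $n\ge16\ell$ and $2\le M/(4q^6)\le s\le M/2$. Take $L$, $\xi$ and $\theta$ from Lemma 7. We have $0\le\theta\le\pi/2$ and
$$
\theta=\varepsilon\ell/\pi-O(\log q/\ell).\tag{10}
$$

**The family of covariances.** Let $\mathcal G$ be the group of block lower triangular matrices with $r\times r$ blocks of size $n\times n$ and identity diagonal blocks. Lebesgue measure on the free entries is invariant under right multiplication. Let $F\subset\mathcal G$ be the box in which the entries of block $(a,b)$, for $a>b$, lie in $[-H^{a-b},H^{a-b}]$.

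Let $m=\operatorname{diag}(U_1,\dots,U_r)$, where the $U_a$ are independent uniform signed permutation matrices. Put $g_m=m(L\otimes I_n)m^\top\in\mathcal G$.

**Lemma 8.** *For $u\in F$, the matrix $K(u)=uu^\top\oplus I_{N-rn}$ lies in $\mathcal K(I,\kappa)$. For every $m$, the fraction of $u\in F$ with $ug_m\notin F$ is at most $\eta=4/M$.*

*Proof.* Conjugating by $\operatorname{diag}(H^aI_n)$ turns $u$ into $I+Z$, where $Z^r=0$ and $\|Z\|_2\le rn\le M$. Thus $\|u^{\pm1}\|_2<H^rM^r=M^{4r}$. The condition number of $K(u)$ is less than $M^{16r}\le e^{nr}\le\kappa$.

Each block of $g_m$ is a signed permutation times a scalar of modulus at most $2$. The entries of block $(a,b)$ of $ug_m-u$ are therefore bounded by $2\sum_{k=0}^{a-b-1}H^k\le4H^{a-b-1}$. A uniform entry lies this close to an end of its interval with probability $4/H$. There are at most $M^2$ entries. ∎

Let $y(u)$ be $u^{-1}$ times the first $rn$ coordinates of $x(K(u))$. Its second moment lies between $\Delta^{-1}I$ and $\Delta I$. Put $Y(u)=y(u)/\sqrt{\operatorname{vol}F}$ on $F$, and $Y=0$ elsewhere.

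From now on, inner products integrate over $\mathcal G$ and the seed. The translations $(\Pi_gf)(u)=f(ug)$ are unitary and satisfy $\Pi_{gg'}=\Pi_g\Pi_{g'}$. Let $Y_a$ be block $a$ of $Y$, and define
$$
\sigma_a=\frac{\|Y_a\|^2}n,\qquad\Psi_{ab}=\frac1n\,\mathbb E_m\big\langle U_a^\top Y_a,\;\Pi_{g_m}U_b^\top Y_b\big\rangle .
$$
Then $\Delta^{-1}\le\sigma_a\le\Delta$ and $|\Psi_{aa}|\le\sigma_a$.

**Lemma 9.** $\|\Psi-\operatorname{diag}\Psi\|_2\le\Delta\lceil\log_2r\rceil/\sqrt n$.

*Proof.* Cut $\{1,\dots,r\}$ into an initial and a final segment, and partition $L$ accordingly. Replace $U_b$ by $U_bV$ for every $b$ in the final segment, where $V$ is one further independent uniform signed permutation. This preserves the law of $m$. It replaces $g_m$ by $g_0k_V$, where
$$
g_0=m\begin{pmatrix}L_{11}\otimes I&0\\0&L_{22}\otimes I\end{pmatrix}m^\top,\qquad k_V=m\begin{pmatrix}I&0\\L_{22}^{-1}L_{21}\otimes V&I\end{pmatrix}m^\top .
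$$

For fixed $m$, the matrices $k_V$ commute with one another, and hence so do the unitaries $\Pi_{k_V}$. After complexifying, the spectral theorem gives
$$
\big\|\mathbb E_V[V^\top\otimes\Pi_{k_V}]\big\|\le\sup_{|\chi_V|=1}\big\|\mathbb E_V[\chi_VV^\top]\big\|_2\le n^{-1/2}.\tag{11}
$$
The last step holds because $\mathbb E|w^*V^\top v|^2=1/n$ for all complex unit vectors $v,w$.

Let $p,p'\in\mathbb R^r$ be unit vectors supported on the initial and final segments respectively. Put $A=\sum_ap_aU_a^\top Y_a$ and $A'=\sum_bp'_bU_b^\top Y_b$. Each coordinate of $A$ or $A'$ is a unit linear functional of $Y$, so $\|A\|^2,\|A'\|^2\le n\Delta$. By (11),
$$
|p^\top\Psi p'|=\frac1n\Big|\mathbb E_m\big\langle\Pi_{g_0}^*A,\;\mathbb E_V[V^\top\otimes\Pi_{k_V}]A'\big\rangle\Big|\le\frac\Delta{\sqrt n}.
$$
The same argument with $V$ in place of $V^\top$ bounds $p'^\top\Psi p$. So both off-diagonal corners of $\Psi$ have norm at most $\Delta/\sqrt n$, at every cut.

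Bisect $\{1,\dots,r\}$ repeatedly. This writes $\Psi-\operatorname{diag}\Psi$ as a sum of $\lceil\log_2r\rceil$ matrices. Each is a direct sum of blocks $\left(\begin{smallmatrix}0&B\\B'&0\end{smallmatrix}\right)$, where $B$ and $B'$ are submatrices of corners. Each therefore has norm at most $\Delta/\sqrt n$. ∎

**Proof of Theorem 3.** The statement about $R_P$ follows from Lemmas 5 and 6, since $\varepsilon=O(1/\ell)$.

For the upper bound, write $\rho=\rho_x(\varepsilon)$. We may assume $\rho\ge0$. Let $g=g_m$ and suppose that $u$ and $ug$ lie in $F$. Lemma 7 gives $e^{-\varepsilon}K(u)\preceq K(ug)\preceq e^\varepsilon K(u)$. Given $p\in\mathbb R^{rn}$, put $p'=g^\top p$ and test the direction $\alpha=u^{-\top}p$, padded with zeros. By the definition of $\rho$,
$$
2\,\mathbb E\big[p^\top y(u)\;p'^\top y(ug)\big]\ge\rho\Big(\mathbb E(p^\top y(u))^2+\mathbb E(p'^\top y(ug))^2\Big).
$$
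Integrate over $u\in F\cap Fg^{-1}$ and apply Lemma 8:
$$
2\langle p^\top Y,\Pi_g\,p'^\top Y\rangle\ge\rho\big(\|p^\top Y\|^2+\|p'^\top Y\|^2\big)-\eta\Delta\big(\|p\|^2+\|p'\|^2\big).
$$
Use this with $p=m(\operatorname{Re}\xi\otimes e_j)$ and with $p=m(\operatorname{Im}\xi\otimes e_j)$. Add the two inequalities, and average over $j\le n$ and over $m$. Cross terms between blocks in the squared norms vanish, because $\mathbb E\,U_aU_b^\top=0$ for $a\ne b$. With $\zeta=L^\top\xi$, we obtain
$$
2\operatorname{Re}\,\xi^*\Psi\zeta\ge\rho\sum_a\sigma_a\big(1+|\zeta_a|^2\big)-O(\eta\Delta r).
$$

By Lemma 9, replacing $\Psi$ by its diagonal costs $O(\Delta r\ell/\sqrt n)$. By Lemma 7, then replacing $\zeta$ by $e^{\mathrm i\theta}\xi$ costs $O(\Delta\sqrt{rs})$. All three error terms are $O(\Delta r/q)$. Since $\cos\theta\ge0$ and $\Psi_{aa}\le\sigma_a$,
$$
\rho\sum_a\sigma_a\le\cos\theta\sum_a\sigma_a+O(\Delta r/q).
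$$
Dividing by $\sum_a\sigma_a\ge r/\Delta$ gives $\rho\le\cos\theta+O(\Delta^2/q)=\cos\theta+O(1/\ell)$. Equation (10) completes the proof. ∎

**Proof of Corollary 1.** The bound for $R_P$ is Lemma 5. For a general factor, take $\varepsilon=\pi^2/(2\ell)$. Theorem 3 with $\Delta=1$ gives $\rho_x(\varepsilon)\le C\log\ell/\ell$. By Lemma 6,
$$
C_R(e^\varepsilon-1)\ge\pi/2-O(\log\ell/\ell).
$$
Dividing by $e^\varepsilon-1=\varepsilon(1+O(1/\ell))$ gives $C_R\ge\ell/\pi-O(\log\ell)$. ∎
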